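# Oracle Lower Bounds for Cardinality Constrained Clique Partitioning without Exchange Properties

Claude

*Autonomous unpublished manuscript*

Key words: graph partitioning, cardinality constraint, submodular functions, oracle lower bounds

## 1. Introduction

We study how well a graph can be partitioned into small cliques at minimum submodular cost when two relaxations can be solved: one drops the size bound, the other drops the graph. Correa, Megow, Raman, and Suchan [4] showed that exact solutions of both give a factor 2 for costs with two exchange properties. We determine what remains of this method for arbitrary monotone submodular costs, allowing polynomially many oracle calls on induced subgraphs. Even with exact oracles, the best ratio is 2 on proper interval graphs and $\Theta(\log n)$ on interval and circular arc graphs. Our construction gives the exact best ratio for every graph class closed under deleting and duplicating nodes. On general graphs the best ratio is $n^{1/3}$ up to logarithmic factors, provided the second relaxation is solved only within a fixed factor greater than 1.

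An instance of PCliq$(G,f,B)$ consists of a graph $G=(V,E)$ with $n$ nodes, a bound $B\in\mathbb Z^+$, and a *polymatroid rank function* $f$ on $V$. That is, $f$ is nondecreasing and submodular, and $f(\emptyset)=0$. A solution partitions $V$ into cliques of size at most $B$, and its cost is the sum of their $f$-values. We write $\mathsf{Opt}(G,f,B)$ for the minimum cost, $K[S]$ for the complete graph on $S$, and $\log$ for $\log_2$.

Fix $\alpha\ge1$. An *$\alpha$-oracle algorithm* knows $G$ and $B$, and learns about $f$ through polynomially many adaptive calls. For any $S\subseteq V$ it may request

- **(O1)** the value $f(S)$,
- **(O2)** an optimal solution of PCliq$(G[S],f,\infty)$, or
- **(O3)** an $\alpha$-approximate solution of PCliq$(K[S],f,B)$.

It may use randomness and unlimited computation. It has *ratio* $\rho$ if its expected cost is at most $\rho\,\mathsf{Opt}(G,f,B)$, whichever admissible answers the oracles give. Our lower bounds are unconditional in this model. They do not cover explicitly represented functions, or calls with modified costs, edges or size bound.

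A *blow-up* of a graph replaces each node by a possibly empty clique of twins. The *crossing value* of $G$ is
$$\sigma(G)=\min_{\mathcal P}\ \max_{C\text{ clique}}\ \mathbb E\,\bigl|\{P\in\mathcal P:P\cap C\ne\emptyset\}\bigr|,$$
where $\mathcal P$ ranges over random partitions of $G$ into cliques. It is a clique analogue of the sparse partitions of Jia et al. [9]. For a class $\mathcal G$, put $\sigma(\mathcal G)=\sup_{G\in\mathcal G}\sigma(G)$.

Algorithm PART of [4] (see [3] for the journal version) calls (O2) on $V$ and then (O3) on each resulting clique. Under the exchange properties, sorting solves (O3) exactly, and a $c$-approximation in the first step gives ratio $c+1$. On interval graphs the first step is then solved by the dynamic program of Gijswijt, Jost, and Queyranne [6]. For general polymatroid rank functions, [4] shows that the problem in (O3) is NP-hard. This leaves open whether solving the relaxations is the only obstacle to a constant ratio. We show that it is not, even on interval graphs. In contrast, without the size bound, Bosman and Olver [2] obtain ratio $O(\log\log n)$ on interval graphs from value queries alone.

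Svitkina and Fleischer [10] proved value oracle lower bounds for size constrained submodular minimization by hiding a cheap set. We must hide a whole cheap partition from oracles that themselves optimize over partitions. Our way of planting cheap sets below a truncation adapts the matroids of Balcan and Harvey [1]. Balanced queries are a standard tool, see Vondrák [11]. A random hidden partition also underlies a recent oracle bound for submodular facility location [5].

## 2. Our Results

### 2.1 The optimal ratio for classes closed under blow-ups

Consider the following algorithm, whose first step ignores $f$.

**Algorithm CUT**

(i) Draw a partition $\mathcal P$ from a distribution attaining $\sigma(G)$.

(ii) Call (O3) on every $P\in\mathcal P$ and output all sets returned.

**Theorem 2.1.** *Let $\alpha\ge1$. CUT has ratio $\alpha\,\sigma(G)$ on every graph $G$. If $\mathcal G$ is closed under blow-ups, then no $\alpha$-oracle algorithm has a ratio smaller than $\alpha\,\sigma(\mathcal G)$ on $\mathcal G$.*

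Thus (O2), on which PART is built, does not improve the best constant ratio on any such class.

**Proof of the upper bound.** Let $\mathcal O$ be an optimal solution. CUT pays at most $\alpha\sum_{P\in\mathcal P}\sum_{O\in\mathcal O}f(O\cap P)$. For each $O$, at most $\sigma(G)$ of the sets $O\cap P$ are nonempty in expectation, and each costs at most $f(O)$. ∎

The lower bound needs two tools. The first plants cheap sets. Let $g$ be a polymatroid rank function, and let $w\ge g$ be modular with $w(\emptyset)=0$. Let $(H_i)_{i\in I}$ be a partition of $V$ into *hidden blocks*, and write $H(J)=\bigcup_{i\in J}H_i$. Given $\beta>0$ and $R\in\mathbb Z^+$, define
$$
\begin{aligned}
F(A,J)&=g(A\cup H(J))-w(H(J))+\beta|J|,\\
f(A)&=\min\Bigl\{R,\ \min_{|J|\le R}F(A,J)\Bigr\},\qquad f_0(A)=\min\{R,g(A)\}.
\end{aligned}\tag{1}
$$
The truncation $f_0$ is a polymatroid rank function and does not depend on the hidden blocks.

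**Lemma 2.2.** *If $F(\emptyset,J)\ge|J|$ whenever $|J|\le2R$, then $f$ is a polymatroid rank function, $f\le f_0$, and $f(H_i)\le\beta$ for all $i$.*

**Proof.** The function $f$ is nondecreasing with $f(\emptyset)=0$. The choices $J=\emptyset$ and $J=\{i\}$ give the two upper bounds.

If $f(A)=R$ or $f(A')=R$, the submodular inequality for $A,A'$ follows from monotonicity. Otherwise let $J,J'$ attain the two minima. Since $g$ is nondecreasing and submodular, and the remaining terms of $F$ are modular in $J$,
$$f(A)+f(A')\ge F(A\cup A',J\cup J')+F(A\cap A',J\cap J').$$
The last term is at least $f(A\cap A')$. The preceding term is at least $f(A\cup A')$ by definition if $|J\cup J'|\le R$. Otherwise it is at least $F(\emptyset,J\cup J')>R$, which also suffices. ∎

Now fix $G$ and $B$, and let the hidden blocks be random, always satisfying the hypothesis of Lemma 2.2. Call $S\subseteq V$ *silent* if
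$$
\begin{aligned}
f(S)&=f_0(S), &&\text{(S1)}\\
\mathsf{Opt}(G[S],f,\infty)&\ge\mathsf{Opt}(G[S],f_0,\infty), &&\text{(S2)}\\
\alpha\,\mathsf{Opt}(K[S],f,B)&\ge\mathsf{Opt}(K[S],f_0,B). &&\text{(S3)}
\end{aligned}
$$

**Lemma 2.3.** *Suppose that each fixed set is silent with probability at least $1-\delta$. For every $\alpha$-oracle algorithm making at most $q$ calls, some outcome $f$ and some admissible oracles force expected cost at least $(1-(q+n)\delta)\,\mathsf{Opt}(G,f_0,B)$.*

**Proof.** Fix optimal answers to all calls for $f_0$. Let the oracles for $f$ give these answers on silent sets, and optimal answers for $f$ elsewhere. This is admissible because $f\le f_0$.

Fix the random choices of the algorithm. Its run on $f_0$ queries at most $q$ sets and outputs at most $n$ sets. With probability at least $1-(q+n)\delta$, all of them are silent. In that case the run on $f$ is identical, and by (S1) its output costs at least $\mathsf{Opt}(G,f_0,B)$. Averaging gives the claim. ∎

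We turn to the main construction. Let $C_1,\dots,C_k$ be nonempty cliques, possibly repeated, that cover the nodes of a graph $\Gamma$. Let $h(P)$ count the indices $t$ with $C_t\cap P\neq\emptyset$. The list *certifies* a number $s\ge0$ if $\sum_{P\in\mathcal P}h(P)\ge sk$ for every partition $\mathcal P$ of $\Gamma$ into cliques. By averaging, this implies $\sigma(\Gamma)\ge s$.

Put $d_v=h(\{v\})$ and $D=\sum_vd_v$, and let $\mu$ be the number of maximal cliques of $\Gamma$. For $p\in[0,1]^k$ define
$$\bar p_v=\frac1{d_v}\sum_{t:\,v\in C_t}p_t,\qquad p_t^*=\max_{v\in C_t}\bar p_v .$$

**Proposition 2.4.** *Suppose the list certifies $s$, and that $L\ge1+\ln(D\mu)$ and $\kappa\ge1$ satisfy*
$$\sum_{t=1}^k\min\Bigl\{L,\ \ln\frac1{1-p_t^*}\Bigr\}\le\kappa L\sum_{t=1}^kp_t\qquad\text{for all }p\in[0,1]^k, \tag{2}$$
*where $\ln(1/0)=\infty$. Put $R=\lceil ke^L\rceil$ and $m=4DR^2$. For every integer $r\ge Dm^2R^4$ there is a blow-up of $\Gamma$ with $n=Dm^2r$ nodes on which every $\alpha$-oracle algorithm making at most $q$ calls has ratio at least*
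$$\Bigl(1-(q+n)\,n\,e^{-2\sqrt n}\Bigr)\cdot\frac{s\,(L-\ln(D\mu))}{\kappa L/\alpha+3}.$$

**Proof.** *The instance.* Obtain $G$ by replacing each node $v$ with a clique $V_v$, made of groups $Q_{1v},\dots,Q_{mv}$ with $d_vmr$ nodes each. Let $B=Dmr$. The $m$ sets $Q_j=\bigcup_vQ_{jv}$ have size $B$, but need not be cliques. Put $X_{jt}=\bigcup_{v\in C_t}Q_{jv}$.

Let $I=\{1,\dots,k\}\times\{1,\dots,m\}$. Split each group $Q_{jv}$ uniformly at random into $d_vm$ *pieces* of size $r$, labelled by the pairs $(t,i)\in I$ with $v\in C_t$. The hidden block $H_{(t,i)}$ is the union of all pieces with that label. It is a clique with at most $B/m$ nodes in each $Q_j$, so it has size at most $B$.

Let $b=Be^{1-L}$ and
$$\varphi(x)=\begin{cases}x/b&\text{if }x\le b,\\ 1+\ln(x/b)&\text{if }x\ge b.\end{cases}$$
This function is concave and increasing, with $\varphi(B)=L$ and $\varphi'(x)\le\min\{1/b,1/x\}$. Define $f$ and $f_0$ by (1), with
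$$g(A)=\sum_{j,t}\varphi(|A\cap X_{jt}|),\qquad w(A)=\sum_{j,t}\frac{|A\cap X_{jt}|}{b},\qquad\beta=\frac{\kappa L}{\alpha}+3 .$$
Each node lies in at least one and at most $k$ of the sets $X_{jt}$. Hence
$$\frac{|A|}{B}\le g(A)\le w(A)\le\frac{R\,|A|}{2B}. \tag{3}$$

For $J\subseteq I$ put $y_{jt}=|H(J)\cap X_{jt}|/b$. Then $y_{jt}\le|J|B/(mb)\le|J|/(4R)$. For $|J|\le2R$ this gives $g(H(J))=w(H(J))$, so $F(\emptyset,J)=\beta|J|$. Thus Lemma 2.2 applies, and the hidden blocks show that
$$\mathsf{Opt}(G,f,B)\le km\beta. \tag{4}$$

*Step 1: If $f(A)<R$, then some $J\subseteq I$ satisfies*
$$f(A)\ge g(A\setminus H(J))+(\beta-1)|J|\ge|A|/B. \tag{5}$$
Let $J$ attain $f(A)$, so that $|J|\le R$. Fix $j,t$ and write $x=|(A\setminus H(J))\cap X_{jt}|$ and $y=y_{jt}\le1/4$. The pair $(j,t)$ contributes $\varphi(x+by)-y$ to $F(A,J)$. If $x+by\le b$, this equals $\varphi(x)$. Otherwise $\varphi(x)\ge1/2$, and the contribution is at least $\varphi(x)-y\ge(1-2y)\varphi(x)$. Therefore
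$$f(A)\ge\Bigl(1-\frac{|J|}{2R}\Bigr)g(A\setminus H(J))+\beta|J|.$$
As $f(A)<R$, we get $g(A\setminus H(J))<2R$, and the first inequality in (5) follows. The second follows from (3) and $|H(J)|\le B|J|$.

*Step 2: A fixed set is almost surely balanced.* Call $S$ *balanced* if every piece $Y$ of every group $Q_{jv}$ satisfies
$$|S\cap Y|\le\frac{|S\cap Q_{jv}|}{d_vm}+\frac rR .$$
By Hoeffding's inequality [8], the number of marked elements in a sample of size $r$, drawn without replacement, exceeds its mean by $\xi r$ with probability at most $e^{-2\xi^2r}$. So a fixed set is unbalanced with probability at most $ne^{-2r/R^2}\le ne^{-2\sqrt n}$. Steps 3 to 5 show that balanced sets are silent.

*Step 3: If $S$ is balanced and $|S|\le DRB$, then $f=f_0$ on all subsets of $S$.* Each hidden block $H$ has $|S\cap H|\le|S|/m+B/R\le2B/R$. So $w(S\cap H)\le1$ by (3). For $A\subseteq S$ this gives $g(A\setminus H(J))\ge g(A)-|J|$. Hence either $f(A)=R$, or (5) yields $f(A)\ge g(A)$. In both cases $f(A)=f_0(A)$.

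*Step 4: Every balanced $S$ satisfies (S1) and (S2).* If $f(S)=R$, then $f_0(S)=R$. Otherwise $|S|\le RB$ by (5), and Step 3 gives (S1).

Take an optimal solution of PCliq$(G[S],f,\infty)$. It costs at most $DR$, since the sets $S\cap V_v$ form a solution. Call a part *full* if its cost is $R$. Let $S'$ be the union of those sets $S\cap V_v$ that meet no full part. Then $S'$ is balanced. It is covered by parts that are not full, so $|S'|\le DRB$ by (5).

Move every node of $S\setminus S'$ that is not in a full part to a full part containing one of its twins. All parts remain cliques. The full parts have $f_0$-value at most $R$. The other parts have shrunk to subsets of $S'$, where $f_0=f$ by Step 3. The $f_0$-cost of the new partition is therefore at most the $f$-cost of the old one, which proves (S2).

*Step 5: Every balanced $S$ satisfies (S3).* We first claim that
$$g(S)-g(S\setminus H(J))\le(\kappa L+1)|J|\qquad\text{for all }J\subseteq I. \tag{6}$$
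Let $p_t=|\{i:(t,i)\in J\}|/m$. Then $H(J)$ contains a fraction $\bar p_v$ of the pieces of $Q_{jv}$. Since $S$ is balanced,
$$|(S\setminus H(J))\cap X_{jt}|\ge(1-p_t^*)\,|S\cap X_{jt}|-\frac{b\,y_{jt}}{R}.$$
Recall that $\varphi'(x)\le\min\{1/b,1/x\}$ and that $0\le\varphi\le L$ on $[0,B]$. Removing $H(J)$ from $S$ thus lowers the term $(j,t)$ of $g$ by at most
$$\min\Bigl\{L,\ \ln\frac1{1-p_t^*}\Bigr\}+\frac{y_{jt}}R .$$
By (2), the sum over $j,t$ is at most $\kappa L|J|+w(H(J))/R$. Together with (3), this gives (6).

Now partition $S$ into sets of size at most $B$. By (3) each has $f$-value below $R$. Add up the first inequality of (5) over the parts, and let $J$ be the union of the index sets used. As $g$ is nondecreasing and subadditive, the partition costs at least $g(S\setminus H(J))+(\beta-1)|J|$. Since $\alpha(\beta-1)\ge\kappa L+1$, this is at least $g(S)/\alpha$ by (6). Finally,
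$$g(S)=\sum_jg(S\cap Q_j)\ge\mathsf{Opt}(K[S],f_0,B).$$

*Step 6: Every solution is expensive for $f_0$.* Take a solution of PCliq$(G,f_0,B)$. By (3), $f_0=g$ on its parts. Assign each part to a maximal clique of $\Gamma$ whose blow-up contains it, and merge parts with the same assignment. This gives sets $A_1,\dots,A_\mu$ whose total $g$-value is no larger.

Fix $j$. For each $v$ choose an index $\ell$ with $|A_\ell\cap Q_{jv}|\ge mr/\mu=B/(D\mu)$, and put $v$ into $P_\ell$. The sets $P_\ell$ partition $\Gamma$ into cliques. The terms of $\sum_\ell g(A_\ell)$ with first index $j$ sum to at least
$$\sum_\ell h(P_\ell)\,\varphi\Bigl(\frac B{D\mu}\Bigr)\ge sk\,(L-\ln(D\mu)).$$
Hence $\mathsf{Opt}(G,f_0,B)\ge msk\,(L-\ln(D\mu))$. Lemma 2.3 and (4) complete the proof. ∎

**Proof of the lower bound in Theorem 2.1.** Let $\Gamma\in\mathcal G$ and $s=\sigma(\Gamma)$. By the minimax theorem there is a rational distribution on cliques that meets at least $s$ parts of every clique partition in expectation. Write it as a list $C_1,\dots,C_k$ and delete the nodes that the list does not cover. The list certifies $s$ on the remaining graph, because deleted nodes could be added back as singletons with $h=0$.

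We verify (2). Let $L>k^2$ and $\theta=L^{-1/2}$. If $p_t^*>1-\theta$, then $p_t>1-k\theta$, so the $t$-th term is at most $Lp_t/(1-k\theta)$. Otherwise it is at most $p_t^*/\theta\le\sum_up_u/\theta$. Thus (2) holds with
$$\kappa=\frac1{1-k\theta}+\frac k{\theta L},$$
which tends to 1 as $L\to\infty$. In Proposition 2.4 let first $r$ and then $L$ tend to infinity. The lower bound tends to $\alpha s$. ∎

### 2.2 Proper interval, interval and circular arc graphs

We now evaluate Theorem 2.1 on the graph classes treated in [4]. An interval or circular arc graph is *on $N$ points* if its nodes are sets of consecutive points on a path or cycle with $N$ points.

**Corollary 2.5.** *For every fixed $\alpha\ge1$, the best ratio of an $\alpha$-oracle algorithm is*

(i) *exactly $2\alpha$ on proper interval graphs;*

(ii) *between $\alpha(\log(N+1)-1)$ and $\alpha(\lceil\log N\rceil+1)$ on interval graphs on $N$ points, and likewise on circular arc graphs on $N$ points;*

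(iii) *$O(\log n)$ on interval and circular arc graphs with $n$ nodes, and $\Omega(\log n)$ on both for infinitely many $n$.*

**Proof.** The classes in (i) and (ii) are closed under blow-ups, so there it suffices to bound $\sigma$.

(i) Order the nodes so that any two adjacent nodes form a clique with all nodes between them. Repeatedly remove the longest prefix that is a clique. A clique meeting three of these parts would allow the middle one to be extended. So $\sigma\le2$.

Conversely, join two nodes of $\{1,\dots,N\}$ if they differ by less than $\ell$. List the traces of the $N+\ell-1$ windows of $\ell$ consecutive integers that meet this set. A clique with $x$ nodes has $x\le\ell$ and meets at least $\ell+x-1\ge(2-1/\ell)x$ windows. The list therefore certifies $(2-1/\ell)N/(N+\ell-1)$, which can be arbitrarily close to 2.

(ii) For intervals on $M$ points we use the usual median recursion. The intervals containing a median point form one part, and we recurse on both sides. Every clique has a common point, so it meets at most one part on each of the $\lceil\log(M+1)\rceil$ levels. For arcs on $N$ points, first make one part of all arcs through a fixed point, and then use $M=N-1$.

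For the lower bound, let $\Gamma_N$ consist of all intervals on $\{1,\dots,N\}$, and let $C_t$ consist of those containing $t$. Take a clique partition, choose a common point for each part, and merge parts with the same point. This leaves at most $N$ parts and does not increase $\sum_P h(P)$.

Identify the interval $\{x+1,\dots,y\}$ with the edge $xy$ of the complete graph on $\{0,\dots,N\}$. Suppose a part $P$ has common point $t$ and union $\{x+1,\dots,y\}$. Its edges then lie in the complete bipartite graph between $\{x,\dots,t-1\}$ and $\{t,\dots,y\}$, which has $h(P)+1$ nodes. Hansel's lemma [7] states that complete bipartite graphs covering the edges of a complete graph on $M$ nodes have at least $M\log M$ nodes in total. Hence $\sum_P h(P)\ge(N+1)\log(N+1)-N$, and the list certifies $s=\log(N+1)-1$.

(iii) The upper bound follows from (ii), as $2n$ points suffice. For the lower bound we need a blow-up of $\Gamma_N$ of polynomial size. Let $N\ge2$ and $L=8\ln N$. Since $D\le N^3$ and $\mu=N$, we have $\ln(D\mu)\le L/2$. We show that (2) holds with $\kappa=5$.

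Here $p_t^*$ is the largest average of $p$ over an interval containing $t$. The points with $p_t^*>1/2$ are covered by intervals with average above $1/2$, and a minimal such cover contains no point more than twice. There are therefore at most $4\sum_up_u$ such points, each contributing at most $L$ to (2). Every other point contributes at most
$$2p_t^*\le2\sum_u\frac{p_u}{|t-u|+1}.$$
These contributions sum to at most $2(1+2\ln N)\sum_up_u\le L\sum_up_u$, as required.

Proposition 2.4 with $r=Dm^2R^4$ now gives $n=N^{O(1)}$ and ratio at least $(1-o(1))\,s/12$. ∎

### 2.3 General graphs

When the ratio may grow polynomially with $n$, the two relaxations can be combined as follows.

**Algorithm MIX**

(i) Call (O2) and (O3) on $V$, obtaining partitions $\mathcal P$ and $\mathcal Q$.

(ii) Split each $P\in\mathcal P$ either along $\mathcal Q$, or arbitrarily into $\lceil|P|/B\rceil$ sets of size at most $B$, whichever is cheaper.

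(iii) Output the cheaper of this partition and the partition into singletons.

**Theorem 2.6.** *Let $\Lambda=\max\{\mathsf{Opt}(G,f,\infty),\mathsf{Opt}(K[V],f,B)\}$. MIX has cost at most $(1+(\alpha^2n)^{1/3})\Lambda$. In particular, $\mathsf{Opt}(G,f,B)\le(1+n^{1/3})\Lambda$. For every perfect cube $n$, some instance with a matroid rank function has $\mathsf{Opt}(G,f,B)\ge n^{1/3}\Lambda>0$.*

**Proof.** The singletons cost at most $\alpha B\Lambda$. In step (ii), a part $P$ costs at most
$$\min\Bigl\{\alpha\Lambda,\ \Bigl(1+\frac{|P|}B\Bigr)f(P)\Bigr\}\le f(P)+\sqrt{\frac{\alpha\Lambda\,|P|\,f(P)}B}.$$
By Cauchy–Schwarz, the total is at most $(1+\sqrt{\alpha n/B})\Lambda$. The bound follows from $\min\{\alpha B,\sqrt{\alpha n/B}\}\le(\alpha^2n)^{1/3}$.

For the example, let $G$ be complete multipartite with $B^2$ classes of size $B$. Let $f(A)$ be the number of classes met by $A$, truncated at $B$. The partition into $B$ transversals and the partition into classes both cost $B^2$. Every feasible clique $A$ costs $|A|$, so the optimum is $n=B^3$. ∎

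Further oracle calls gain at most a polylogarithmic factor over MIX when $\alpha>1$.

**Theorem 2.7.** *Fix $\alpha>1$. Every $\alpha$-oracle algorithm has ratio $\Omega(n^{1/3}/\log^2n)$ for infinitely many $n$, even for matroid rank functions on complete multipartite graphs.*

**Proof.** Let $B$ be large and $m=2B^2$. Let $G$ be complete multipartite with classes $Q_1,\dots,Q_m$ of size $B$, so that $n=2B^3$. Write $Q(T)=\bigcup_{j\in T}Q_j$. Put $z=\lceil2\log n\rceil$, $b=\lceil\log^2n\rceil$ and $\eta=z/b=o(1)$. We use (1) with
$$g(A)=\sum_j\min\{b,|A\cap Q_j|\},\qquad w(A)=|A|,\qquad R=B,\qquad\beta=6b .$$

Let $H_1,\dots,H_m$ be a uniformly random partition into sets of size $B$. For fixed $Y,J$ and an integer $x\ge1$,
$$\Pr\bigl[\,|Y\cap H(J)|\ge x\,\bigr]\le\binom{|Y|}x\Bigl(\frac{|J|}m\Bigr)^x, \tag{7}$$
which is at most $2^{-x}$ if $x\ge6|Y||J|/m$. Consider two properties:

(a) $|Q_j\cap H_i|\le4$ for all $i,j$;

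(b) $|Q(T)\cap H(J)|\le z(|T|+|J|)$ for all $T$ and all $J$ with $|J|\le2B$.

By (7), property (a) fails with probability at most $m^2(B/m)^5=o(1)$. Property (b) fails with probability at most $\sum_{x\ge1}(2m)^x2^{-zx}=o(1)$. We condition on both, which at most doubles any probability.

Let $|J|\le2B$ and $T=\{j:|(A\cup H(J))\cap Q_j|>b\}$. By (b),
$$
\begin{aligned}
F(A,J)&=|A\setminus(H(J)\cup Q(T))|+b|T|-|Q(T)\cap H(J)|+\beta|J|\\
&\ge(1-\eta)\bigl(g(A\setminus H(J))+\beta|J|\bigr).
\end{aligned}\tag{8}
$$
So Lemma 2.2 applies. As $f$ is integral and $f(A)\le|A|$, it is a matroid rank function. By (a), each hidden block splits into at most four cliques, so $\mathsf{Opt}(G,f,B)\le24bm$. On the other hand, $\mathsf{Opt}(G,f_0,B)=Bm$.

Fix $S$. Let $T_0$ index $B$ classes with the largest intersections with $S$, and put $S_0=S\cap Q(T_0)$. Choose $S_1\subseteq S$ with $\min\{b,|S\cap Q_j|\}$ nodes in each class, so that $|S_1|=g(S)\le bm$. By (7), with probability at least $1-4m2^{-b}$ every hidden block has at most $b$ nodes in $Q(T_0)$ and at most $\beta$ nodes in $S_1$. We show that $S$ is then silent.

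For $A\subseteq Q(T_0)$ and $|J|\le B$, a comparison class by class and (8) give
$$F(A,J)\ge g(A)-|Q(T_0)\cap H(J)|+F(\emptyset,J)\ge g(A).$$
Thus $f=f_0$ on subsets of $Q(T_0)$. Either $S_0=S$, or $S_0$ meets $B$ classes and has $f_0$-value $B$. Hence $f(S)\ge f_0(S_0)=f_0(S)$, which gives (S1).

Every clique $A\subseteq S$ has $f(A)\ge f(A\cap S_0)=|A\cap S_0|$, so $\mathsf{Opt}(G[S],f,\infty)\ge|S_0|$. Partition $S$ into layers, where the $\ell$-th layer takes one node from each class with at least $\ell$ nodes in $S$. The $f_0$-value of a layer is the number of its nodes in $S_0$. This gives (S2).

Finally, (8) yields $f(A)\ge(1-\eta)|A\cap S_1|$ whenever $|A|\le B$. Therefore
$$\mathsf{Opt}(K[S],f,B)\ge(1-\eta)\,g(S)\ge(1-\eta)\,\mathsf{Opt}(K[S],f_0,B).$$
As $\alpha>1$, this gives (S3) for large $n$.

Since $4m2^{-b}=n^{-\omega(1)}$, Lemma 2.3 forces ratio at least $(1-o(1))B/(24b)$. ∎

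Unlike Theorem 2.1 and Corollary 2.5, this proof needs $\alpha>1$. We leave open whether exact answers to (O3) can lower the exponent $1/3$.
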